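# A renorming of ℓ₂ for which no compact operator of rank at least three is relatively open on the unit ball

Claude

*Autonomous unpublished manuscript*

**Abstract** By the Robinson–Ursescu theorem, an operator restricted to a closed convex set is open at the points sent into the interior of the image. We ask whether the operator can be chosen to be relatively open at all the other points too. For bounded sets in a Hilbert space and operators into $\mathbb R^2$, a generic choice works. Our main result is that in rank three there may be no choice at all: $\ell_2$ has an equivalent norm for which no compact operator of rank at least three is relatively open on the unit ball, and no closed subspace of finite codimension at least three has a continuous metric selection. Such a norm, with $m\ge2$ in place of three, exists on every separable reflexive space receiving a non-compact operator from $\ell_{(m+1)/(m-1)}$. On $\ell_r$, $1<r<\infty$, it exists if and only if $r\ge(m+1)/(m-1)$.

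**Keywords** Relative openness · Robinson–Ursescu theorem · Quotient map · Metric projection · Renorming

**Mathematics Subject Classification** 49J53 · 46B03 · 41A65

All Banach spaces below are real, and $\mathcal L(X,Y)$ is the space of bounded linear operators from $X$ into $Y$. Given $K\subset X$, an operator $T$ is *relatively open on $K$* if, for each $x\in K$ and each neighborhood $U$ of $x$, the set $T(K\cap U)$ is a neighborhood of $Tx$ in $T(K)$. A *metric selection* onto a subspace assigns to each point of $X$ a nearest point of that subspace. We write $|\cdot|$ both for the Euclidean norm and for Lebesgue measure.

If $K$ is closed and convex, the Robinson–Ursescu theorem [7, Theorem 5B.4] gives openness at $x$ whenever $Tx\in\operatorname{int}T(K)$. Cibulka and Fabian [5, Theorem 1] covered, for bounded $K$, the boundary points at which $T(K)$ is locally conic. Other positive results rest on the geometry of $K$. Reif [14] characterized local uniform rotundity through the relative openness of quotient maps on the unit ball, Akemann, Shell and Weaver [1] treated locally nonconical sets, and Bauschke and Borwein [2] treated cones.

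One may instead leave $K$ arbitrary and try to choose $T$. For closedness of the image in finite dimensions, this succeeds [3, 6]. For relative openness, Brown [4] found a single bad operator of rank two, in the form of a discontinuous metric projection in a rotund reflexive space. Read [13] renormed $c_0$ so that no subspace of finite codimension greater than one is proximinal; see also [10]. That obstruction cannot occur in a reflexive space, where nearest points always exist. We show that their continuous dependence can nevertheless fail for all subspaces of a given finite codimension, and we find the exact codimension at which this starts in the classical reflexive spaces.

We begin with the positive statement, which will show that the main theorem is sharp. The modulus of asymptotic smoothness of $X^*$ is

$$\bar\varrho(t)=\sup_{\|f\|=1}\ \inf_Z\ \sup\{\|f+g\|-1:\ g\in Z,\ \|g\|\le t\},$$

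where $Z$ runs through the closed subspaces of $X^*$ of finite codimension.

**Theorem 1** *Let $m\in\mathbb N$, let $X$ be reflexive, and suppose that $\liminf_{t\downarrow0}t^{-(m+1)/2}\bar\varrho(t)=0$. Let $K\subset X$ be non-empty, closed, bounded and convex. Then each $T$ in a dense $G_\delta$ subset of $\mathcal L(X,\mathbb R^m)$ is relatively open on $K$ and satisfies*

$$x,x_j\in K,\quad Tx_j\to Tx\in\operatorname{bd}T(K)\quad\Longrightarrow\quad x_j\to x.\tag{1}$$

*Example 1* Exceptional operators exist even in $\mathbb R^3$. Let $K$ be the convex hull of the horizontal unit circle and the point $(1,0,1)$. The projection onto the horizontal plane is not relatively open on $K$ at that point.

In a Hilbert space, Theorem 1 applies to $m\le2$. Our main result applies to $\ell_2$ as soon as $m=3$.

**Theorem 2** *Let $m\ge2$ and $p=(m+1)/(m-1)$. Let $X$ be a separable reflexive space such that some operator from $\ell_p$ into $X$ is not compact. Then $X$ has an equivalent norm, with closed unit ball $B$, such that every $m$-dimensional subspace of $X^*$ contains non-zero functionals $f_1,f_2,\dots$ with the following property:*

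$$\text{if }x_j\text{ maximizes }f_j\text{ on }B\text{ for each }j,\text{ then }(x_j)\text{ has no convergent subsequence.}\tag{2}$$

*Consequently, for this norm,*

(a) *no compact operator of rank at least $m$ is relatively open on $B$;*

(b) *no closed subspace of finite codimension at least $m$ has a continuous metric selection.*

Theorem 2 defeats every operator, rather than a generic one, and it holds at the critical exponent itself. Its core is Lemma 1 below. The idea of spoiling smoothness by attaching convex pieces in ever new directions is taken from Matoušek and Matoušková [12], and the use of a countable sum of perturbations follows [10, 13]. Thresholds linking asymptotic smoothness with the dimension of the target occur, for Fréchet differentiability, in [11].

For Theorem 1 we need the theorem of Ewald, Larman and Rogers [8]: *the directions of the segments in the boundary of a compact convex subset of $\mathbb R^{m+1}$ form a null subset of the sphere.* Standard facts on Banach spaces can be found in [9].

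*Proof of Theorem 1* Assume that $K$ lies in the unit ball. Let $K(T,\delta)$ consist of all $x\in K$ such that $\langle u,Tx\rangle>\max_KT^*u-\delta$ for some unit vector $u$. For a unit vector $v$, define $K_v(T,\delta)$ in the same way, admitting only $u$ with $\langle u,v\rangle\ge1/2$. If $\|S-T\|\le\delta/4$, then $K(S,\delta/2)\subset K(T,\delta)$, and likewise for $K_v$.

Fix $\varepsilon\in(0,1)$. Let $\mathcal A_v$ be the open set of those $T$ for which some $K_v(T,\delta)$ is covered by finitely many balls of radius $\varepsilon$. We claim that it is dense. If not, there are $T_0$ and $r>0$ such that $T_f:=T_0+f(\cdot)v\notin\mathcal A_v$ whenever $\|f\|\le2r$. Let $V(f)$ be the volume of the $1$-neighborhood of $T_f(K)$. Fix $\eta\in(0,1)$ and put $\kappa=\bar\varrho(\eta/r)+\eta^{m+1}$.

Let $\|f\|\le r'$, where $r\le r'\le2r$. Write $f$ as a convex combination of two opposite functionals of norm $r'$. This yields a closed subspace $Z$ of finite codimension such that $\|f+g\|\le(1+\kappa)r'$ for all $g\in Z$ with $\|g\|\le\eta$. Given $\delta<\eta\varepsilon/8$, choose a finite $F\subset K$ with $T_f(F)$ $\delta$-dense in $T_f(K)$, and shrink $Z$ so that it annihilates $F$.

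As $T_f\notin\mathcal A_v$, some $x\in K_v(T_f,\delta)$ has distance greater than $\varepsilon/2$ from the finite-dimensional space $Z_\perp$. Pick $g\in Z$ with $\|g\|=\eta$ and $g(x)>\eta\varepsilon/2$. Then $T_{f+g}(K)$ contains $\operatorname{conv}T_f(F)$, and $T_{f+g}x$ lies at least $\eta\varepsilon/8$ beyond a supporting hyperplane of $T_f(K)$. A cap of height $h\le1$ of the unit ball has volume comparable to $h^{(m+1)/2}$. Hence, for $\delta$ small enough,

$$V(f+g)\ge V(f)+c_m(\eta\varepsilon)^{(m+1)/2}.$$

Starting from $f=0$ and $r'=r$, we can repeat this $\lfloor1/(2\kappa)\rfloor$ times. Since $V$ is bounded on the ball, $\kappa\eta^{-(m+1)/2}$ is bounded away from zero, contrary to the assumption. The claim follows.

For a seminorm $N\le\|\cdot\|$, let $\mathcal W(N,\varepsilon)$ consist of those $T$ for which there is $\delta>0$ such that $N(x-x')\le\varepsilon$ whenever $x,x'\in K(T,\delta)$ and $|Tx-Tx'|<\delta$. This set is open.

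It is dense when $N=|f|$ with $\|f\|=1$. Indeed, suppose that $T+f(\cdot)y$ does not belong to it. By compactness, a supporting hyperplane of $(T,f)(K)\subset\mathbb R^{m+1}$ then meets this set in a segment parallel to $(-y,1)$. By [8], this happens only for a null set of $y\in\mathbb R^m$.

Finitely many caps cover the sphere. So, for a dense set of $T$, some $K(T,\delta)$ is covered by finitely many $\varepsilon$-balls. Choose unit functionals $f_i$ norming the differences of their centers. Then $\|x-x'\|\le\max_i|f_i(x-x')|+4\varepsilon$ on $K(T,\delta)$. Thus every $S\in\bigcap_i\mathcal W(|f_i|,\varepsilon)$ with $\|S-T\|\le\delta/4$ lies in $\mathcal W(\|\cdot\|,5\varepsilon)$, and the latter set is dense.

The operators in $\bigcap_n\mathcal W(\|\cdot\|,1/n)$ satisfy (1). This gives relative openness over the boundary of $T(K)$, and the Robinson–Ursescu theorem gives it over the interior. □

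We turn to the main theorem. Put $d=m-1$ and $q=(m+1)/2$, so that $q$ is conjugate to $p$ and $q-1=d/2$. Let $P_n$ be the projection onto the first $n$ coordinates of a sequence space. A *$k$-cube* is a half-open dyadic cube of side $2^{-k}$ in $\Omega=[0,1)^d$.

Let $A$ consist of the points of $\Omega$ all of whose coordinates have distance at least $4^{-k}/10$ from $2^{-k}\mathbb Z$ for every $k\ge0$. Then $A$ is a compact subset of $\operatorname{int}\Omega$ with $|A|>0$. Points of $A$ in different $k$-cubes are at least $4^{-k}/5$ apart.

**Lemma 1** *For every sequence $(u_n)$ in $A$ there are $C_0\ge1$ and convex functions $\varphi_a:\ell_q\to[0,\infty)$, $a\in A$, with the following properties.*

(i) *If $a,b\in A$ and $\|z\|\le2$, then $\varphi_a(z)\le C_0$ and $|\varphi_a(z)-\varphi_b(z)|\le C_0|a-b|^2$.*

(ii) *If an affine mapping $z:\mathbb R^d\to\ell_q$ sends $\Omega$ into the unit ball, then the points $a\in A$ satisfying*

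$$\varphi_a(P_{n-1}z(a))+|z_n(a)|\le\varphi_a(z(a))+C_0|a-u_n|^2\quad\text{for all }n\in\mathbb N\tag{3}$$

*form a set of measure at least $|A|/2$.*

The function $\varphi_a$ is a variant of $\sum|z_n|^q$, summed from the tail by a differential equation. It is arranged so that a coordinate which endangers (3) increases the weight of the later coordinates. A kernel concentrates this effect near $u_n$, and a martingale controls the price of the concentration.

*Proof* The letters $c,C$ denote positive constants depending only on $m$.

*Step 1: the functions.* Let $\kappa_k(a,u)$ be $2^{kd}$ if $a$ and $u$ lie in the same $k$-cube, and $0$ otherwise. Put

$$w_k=\frac{k+2}{k+1}\,\kappa_k+\sum_{j=0}^{k-1}\frac{\kappa_j}{(j+1)(j+2)}.$$

For fixed $u$, this is a dyadic martingale in $a\in\Omega$ with mean $2$, and

$$\max\{\tfrac12,\kappa_k\}\le w_k\le2^{kd+1},\qquad(k+1)^{-2}w_{k-1}\le w_k\le2^dw_{k-1}.\tag{4}$$

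With a large integer $k_0$ and a small $\delta\in(0,1)$ to be fixed shortly, put

$$J_k=(k+k_0)^{10},\qquad\Lambda_k=3(J_1^2+\dots+J_k^2),\qquad W_k=e^{-\Lambda_k}.$$

Let $\Theta_k$ be the middle third of $[\Lambda_{k-1},\Lambda_k]$. Let $\theta_1,\theta_2,\dots$ be independent, with $\theta_k$ uniformly distributed on $\Theta_k$, and let $\mathbb E$ denote expectation. Fix a smooth non-decreasing $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $L>0$ define

$$w(a,u,L)=w_0+\sum_{k\ge1}\chi\Big(\frac{\log(1/L)-\theta_k}{J_k}\Big)(w_k-w_{k-1}),$$

$$M(x,L)=|x|^q\Big(1+\frac{\delta\sqrt L}{\sqrt L+\sqrt{|x|}}\Big).$$

As $L$ decreases, $w$ passes from $w_{k-1}$ to $w_k$ in the range $\theta_k\le\log(1/L)\le\theta_k+J_k$. We call this range the *$k$-th transition*. Note that

$$\partial_LM(x,L)=\frac\delta2|x|^{q-1}\frac{h^3}{(1+h)^2},\qquad\text{where }h=\sqrt{|x|/L}.\tag{5}$$

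Given $z\in\ell_q$, add a coordinate $z_0=1$ and put $u_0=u_1$. Regard sequences as step functions of $t\le0$, the $n$-th term being the value on $(-n-1,-n]$. Consider the equation

$$L'=M(z,L)\,w(a,u,L).\tag{6}$$

Take its solution with $L(-n)=\eta>0$, let $\eta\downarrow0$, and then let $n\to\infty$. Both limits are monotone; call the result $L_a$. For every $k\ge0$,

$$\frac12\int_{-\infty}^t|z|^q\le L_a(t)\le W_k+2\int_{-\infty}^t|z|^q\max_{j\le k}w_j.\tag{7}$$

The function $L_a$ solves (6) wherever it is positive. Define $\varphi_a(z)=\mathbb EL_a(0)$.

The substitution $U=L^{3/4}$ turns (6) into $U'=F(z,U)$, where $F(x,U)=\frac34|x|^qU^{-1/3}e^{\omega}$ for a function $\omega$ of $t,x,U$. By (4), the first and second derivatives of $\omega$ with respect to $\log|x|$ and $\log U$ are uniformly small when $\delta$ is small and $k_0$ is large. For $x>0$, the second derivative of $F$ in the direction $(\alpha x,\beta U)$ is therefore $F$ times a small perturbation of the form

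$$q(q-1)\alpha^2-\tfrac{2q}3\alpha\beta+\tfrac49\beta^2.$$

This form is positive definite, because $q>4/3$. We can thus fix $\delta$ and $k_0$ so that $F$ is increasing in $|x|$, non-increasing in $U$, and jointly convex. A convex combination of solutions $U$ is then a supersolution for the corresponding combination of the data $z$. By comparison, $U(0)$ is convex in $z$, and so is $\varphi_a$.

Moreover, $|U_1-U_2|$ is non-increasing for any two solutions of the same equation. In particular, a solution which starts between $L_a/2$ and $L_a$ stays between them.

The bound on $\varphi_a$ in (i) follows from (7). Let $a,b$ lie in the same $k$-cube, $k\ge1$, and choose $t$ with $\int_{-\infty}^t|z|^q=2W_k$. Then $L_a(t)$ and $L_b(t)$ belong to $[W_k,2^{kd+4}W_k]$, and from then on both functions solve the same equation. Hence

$$|L_a(0)^{3/4}-L_b(0)^{3/4}|\le(2^{kd+4}W_k)^{3/4}\le C\,16^{-k}.$$

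Take the largest such $k$ and use the separation property of $A$. This proves (i); if there is no such $k$, boundedness suffices.

*Step 2: typical points.* Fix an affine $z$ as in (ii). From now on $L_a$ refers to the data $z(a)$. Write $z_n(a)=\langle v_n,(a,1)\rangle$ for $n\ge0$, and put

$$R(t)=\int_{-\infty}^t|v|^q,\qquad I_k=\{t:\ W_k\le R(t)<W_{k-1}\}.$$

Then $1\le R(0)\le C$. If $a,b$ lie in the same $(k-1)$-cube, then

$$|M(z(a),L)-M(z(b),L)|\le C\,2^{-k}|v|^q.\tag{8}$$

Let $\bar a$ be the center of the $(k-1)$-cube containing $a$. Define $s,y$ on $I_k$, with initial values $s=W_k$ and $y=0$, by

$$s'=\overline Mw_{k-1},\qquad y'=\overline M(w_k-w_{k-1}),\qquad\overline M=M(z(\bar a),s).$$

Put $\sigma=\log(1/s)$ and $\gamma=1+y/s$. By (4), $(k+1)^{-2}\le\gamma\le2^d$. If $\sigma$ runs through all of $\Theta_k$, let

$$\gamma_k(a)=J_k^{-2}\int_{\{\sigma\in\Theta_k\}}\gamma\,\frac{ds}s,$$

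and otherwise let $\gamma_k(a)=1$. The function $s$ depends only on the $(k-1)$-cube, and $y$ has mean zero over that cube. Hence $\gamma_1\cdots\gamma_k$ is a positive dyadic martingale with mean $1$.

Given $j_0$, let $G$ consist of the points $a\in A$ such that $\sup_k\gamma_1\cdots\gamma_k\le j_0$ and

$$\int_{-\infty}^t|z(a)|^q\ge\nu^{-3q}R(t),\qquad\sup_k\int_{-\infty}^t|v|^qw_k\le\nu^3R(t)\tag{9}$$

whenever $R(t)=e^{-\nu}$ with $\nu\ge j_0$. We claim that $|A\setminus G|\le C/j_0$ for large $j_0$.

Indeed, let $R(t)=e^{-j}$ with $j$ an integer. The $q$-th root of the first integral is a seminorm of $(a,1)$, and it dominates a linear form of norm at least $cR(t)^{1/q}$. So that integral is at least $cj^{-2q}R(t)$ outside a set of measure $Cj^{-2}$. By Doob's maximal inequality, the supremum in (9) is at most $j^2R(t)$ outside a set of measure $2j^{-2}$. Sum over $j\ge j_0$, use monotonicity in $t$ for intermediate $\nu$, and apply Doob's inequality to $\gamma_1\cdots\gamma_k$. This proves the claim. Fix $j_0$ so that $|G|\ge\frac34|A|$.

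Below, $a\in G$ and $k\ge k_1$, where $k_1$ is large and depends only on $m$. Since $\Lambda_k$ grows polynomially, (7) and (9) give

$$k^{-C}R\le L_a\le k^CR\ \text{ on }I_k,\qquad\int_{I_{k+1}\cup I_k}\frac{|v|^qw_{k-1}}R\le k^C.\tag{10}$$

For the last bound, split the interval into pieces on which $R$ grows by the factor $e$. By (10), a solution between $L_a/2$ and $L_a$ meets only the $k$-th transition during $I_k$.

If $a,b\in G$ lie in the same $(k+1)$-cube, then

$$L_a\le2L_b\quad\text{on }I_k.\tag{11}$$

To see this, note that both functions use the same kernel on $I_{k+1}\cup I_k$. By (8) and the monotonicity of $F$, the derivative of $|L_a^{3/4}-L_b^{3/4}|$ is at most $C2^{-k}L_a^{-1/4}|v|^qw_{k-1}$ there. By (10), this difference is at most $k^C(W_{k+1}^{3/4}+2^{-k}R^{3/4})$, which is negligible compared with $L_b^{3/4}$ on $I_k$.

*Step 3: the price of a transition.* Let $L$ solve (6) on $I_k$, with $L_a/2\le L\le L_a$. Write

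$$J=J_k,\qquad\beta=\chi\Big(\frac{\sigma-\theta_k}J\Big),\qquad\widetilde L=s+\beta y,$$

$$H_k=\int_{I_k}w\,\partial_LM\,dt,\qquad N_k=-\frac1J\int_{I_k}\chi'\Big(\frac{\sigma-\theta_k}J\Big)\frac{dy}{\widetilde L}.$$

Here $H_k$ is computed along $L$, whereas $N_k$ does not depend on $L$. We claim that

$$\int_{I_k}M\,\partial_Lw\,dt\ge N_k-\tfrac12H_k-k^{-2},\qquad\mathbb EN_k\ge-\log\gamma_k(a)-k^{-2}.\tag{12}$$

Compare the equations for $L_a$ and $s$, using $|x|^q\le M\le2|x|^q$, (4) and (8)–(10). This gives

$$ck^{-2}(s-W_k)\le L\le Cs+k^CW_k\quad\text{on }I_k.$$

Consequently, $\sigma$ runs through $[\Lambda_{k-1}+J,\Lambda_k-J]$. On the interval $I$ where $|\sigma-\theta_k|\le2J$, both $L$ and $\widetilde L$ lie between $ck^{-2}s$ and $Cs$. The integrand in (12) and that of $N_k$ vanish outside $I$. Also $\int_Ids/s=4J$ and $|y'|\le2^ds'$.

Put $e=M(z(a),L)-\overline M$. By (5), multiplying $L$ by a factor $\lambda\ge1$ changes $L\,\partial_LM$ by a factor between $\lambda^{-1/2}$ and $\lambda^{1/2}$. Therefore $|e|\le CkL\,\partial_LM+C2^{-k}|v|^q$, and (4) and (10) yield

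$$\mathcal E:=\int_I\frac{|e|\,w_{k-1}}s\,dt\le Ck^3H_k+1.$$

With $\alpha=\chi((\log(1/L)-\theta_k)/J)$, we have $|\alpha-\beta|\le Ck/J$ and

$$(L-\widetilde L)'=ew+(\alpha-\beta)y'-\beta'y.$$

If $t_0$ is the left end of $I$, it follows that

$$|L-\widetilde L|(t)\le Cs(t_0)+C\int_{t_0}^t|e|w_{k-1}+Ck\,s(t)/J.$$

Fubini's theorem then gives $\int_I|L-\widetilde L|\,s^{-2}ds\le C(\mathcal E+k)$.

The integral in (12) equals

$$-\frac1J\int_I\chi'\Big(\frac{\log(1/L)-\theta_k}J\Big)\frac{M\,(w_k-w_{k-1})}L\,dt.$$

Replace, in turn, $M$ by $\overline M$, then $\log(1/L)$ by $\sigma$, and then the denominator by $\widetilde L$. The result is $N_k$. The three errors are at most

$$Ck^2\mathcal E/J,\qquad Ck^3/J,\qquad Ck^4(\mathcal E+k)/J.$$

Their sum is at most $Ck^7(H_k+1)/J$. Since $J\ge k^{10}$, the first inequality in (12) follows.

For the second, note that $s$ and $y$ do not depend on $\theta_k$. If $[\sigma-J,\sigma]\subset\Theta_k$, then

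$$\frac1J\int_{\Theta_k}\chi'\Big(\frac{\sigma-\theta_k}J\Big)\frac{d\theta_k}{s+\beta y}=\int_0^1\frac{d\beta}{s+\beta y}=\frac{\log\gamma}{(\gamma-1)s}.$$

The left side vanishes if the two intervals are disjoint. Both sides always lie in $[0,(k+1)^2/s]$. The remaining values of $\sigma$ fill a set of length $2J$, and $dy=(\gamma-1)\,ds+s\,d\gamma$. Hence

$$\mathbb EN_k\ge-\frac1{J^2}\int_{\{\sigma\in\Theta_k\}}\Big(\log\gamma\,\frac{ds}s+\frac{\log\gamma}{\gamma-1}\,d\gamma\Big)-\frac{Ck^2}J.$$

The second summand is the differential of a bounded function of $\gamma\in(0,2^d]$. Jensen's inequality applied to the first one completes the proof of (12).

*Step 4: the loss caused by truncation.* Put

$$\Delta_n(a)=\varphi_a(z(a))-\varphi_a(P_{n-1}z(a))\ge0.$$

Call $n$ *late* if $-n\in I_k$ for some $k=k(n)\ge k_1$. In that case let $Q_n$ be the $(k+1)$-cube containing $u_n$. We claim that, for $a\in G$ and $v_n\neq0$,

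$$\log\Delta_n(a)\ge\mathbb E\log L_a(-n)-C+c\sum_l\frac{\mathbb E\,\partial_LM(z_l(a),L_a(-l))}{|Q_l|},\tag{13}$$

where the sum is over the late $l<n$ with $a\in Q_l$.

Let $\Psi(\eta)$ be the value at $0$ of the solution with $L(-n)=\eta$. Then $\Delta_n(a)$ is the expectation of $\Psi(L_a(-n))-\Psi(0+)$. By the mean value theorem, this difference is at least $\frac12L_a(-n)\Psi'(\eta)$ for some $\eta\in[L_a(-n)/2,L_a(-n)]$. Along the corresponding solution,

$$\log\Psi'(\eta)=\int_{-n}^0(w\,\partial_LM+M\,\partial_Lw)\,dt.$$

Apply (12) to every $I_k\subset[-n,0]$ with $k\ge k_1$. The rest of $[-n,0]$ involves at most $k_1$ transitions. Since $M\partial_Lw\,dt=\partial_L\log w\,dL$, (4) shows that any part of one transition contributes at least $-2^d$. Thus

$$\log\Psi'(\eta)\ge\sum_kN_k-C+\frac12\int_{-n}^0w\,\partial_LM\,dt.$$

Here $\mathbb E\sum_kN_k\ge-C$, by (12) and the definition of $G$.

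Let $l$ occur in (13). On $(-l-\frac12,-l]$ we have $R\ge R(-l)/2$, so this interval lies in $I_{k(l)+1}\cup I_{k(l)}$. By (4),

$$w\ge c/|Q_l|\quad\text{on }(-l-\tfrac12,-l].\tag{14}$$

Also $\partial_LM\ge\partial_LM(z_l(a),L_a(-l))$ there, as $\partial_LM$ is non-increasing in $L$. Now (13) follows from Jensen's inequality.

*Step 5: summation.* Let

$$E_n=\{a\in G:\ |z_n(a)|>\Delta_n(a)+|a-u_n|^2\},\qquad x_n=\sup_{E_n}|z_n|,$$

and discard the indices with $E_n=\emptyset$. We shall show that

$$\sum_nx_n^{q-1}\le C.\tag{15}$$

If $n$ is not late, then $L_a(-n)\ge c$ on $G$. So $x_n\ge c$ by (13), and $x_n^{q-1}\le C|v_n|^q$.

Next, let $n$ be late, with $k=k(n)$ and $x_n\le2^{-k/2}|v_n|$. By (10) and (13), $x_n\ge k^{-C}R(-n)$, whence

$$x_n^{q-1}\le2^{-k/2}k^C|v_n|^q/R(-n).$$

The sum of $|v_n|^q/R(-n)$ over $k(n)=k$ is at most $1+3J_k^2$. So these indices also contribute at most $C$.

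Let $\mathcal N$ be the set of the remaining indices. For $n\in\mathcal N$ and $a\in E_n$ we have $|a-u_n|^2\le CW_{k(n)-1}^{1/q}$. Hence $E_n\subset Q_n$, by the separation property of $A$. The oscillation of $z_n$ on $Q_n$ is at most $C2^{-k(n)}|v_n|$, so $x_n/2\le|z_n|\le2x_n$ on $Q_n$. Pick $b_n\in E_n$ and put

$$g_n=\frac{\mathbb E\,\partial_LM(x_n,L_{b_n}(-n))}{|Q_n|},\qquad\Gamma_n=\sum\{g_l:\ l\in\mathcal N,\ l<n,\ Q_l\supset Q_n\}.$$

The bound (14) holds also along $L_{b_n}$ with $l=n$, and gives $L_{b_n}(-n)\ge cx_n^q/|Q_n|$. As $\partial_LM\le|x|^q/L$, we get $g_n\le C$.

Apply (13) at $b_n$, and use (11) to replace $b_n$ by $b_l$ in the $l$-th term. We obtain

$$\mathbb E\log\frac{x_n}{L_{b_n}(-n)}\ge c\Gamma_n-C.$$

The function $h^3/(1+h)^2$ is convex and increasing. So (5) and Jensen's inequality give

$$x_n^{q-1}/|Q_n|\le Cg_ne^{-c\Gamma_n}.$$

Fix any $a\in\Omega$. The cubes $Q_n$, $n\in\mathcal N$, which contain $a$ are nested, and from one such index to the next $\Gamma_n$ increases by $g_n\le C$. Therefore

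$$\sum_{n\in\mathcal N,\ a\in Q_n}\frac{x_n^{q-1}}{|Q_n|}\le C\int_0^\infty e^{-c\Gamma}d\Gamma.$$

Integration over $a$ proves (15).

Finally, a point of $G$ violating (3) for an index $n$ lies in $E_n$ and within $\sqrt{x_n/C_0}$ of $u_n$. Since $q-1=d/2$, all such points fill a set of measure at most $CC_0^{-d/2}$. For large $C_0$ this is at most $|A|/4$, which proves (ii). □

*Proof of Theorem 2* We first build one convex set in $\mathbb R^m\times\ell_p$, and then place countably many copies of it in $X$.

Let $(a_i)$ be dense in $A$, and put $\varepsilon_i=4^{-i}$. Let $n\mapsto i(n)$ take every value infinitely often, and apply Lemma 1 to $u_n=a_{i(n)}$. Enlarge $C_0$ so that the balls with centers $a_i$ and radii $\sqrt{\varepsilon_i/C_0}$ have total measure at most $|A|/4$. Put $\tau=1/(6C_0)$. On $\ell_p$ define strictly convex continuous functions

$$\Phi_i(\xi)=\sup_{\|z\|\le1}\big(\langle\xi,z\rangle-\varphi_{a_i}(z)\big)+\varepsilon_i\|\xi/C_0\|^p-\varepsilon_i.$$

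Let $\Xi_n=\{\xi:\|\xi\|\le C_0,\ \|\xi-P_{n-1}\xi\|\le\varepsilon_{i(n)}\}$, and put

$$\bar\psi_i(z)=\max_{\|\xi\|\le C_0}\big(\langle\xi,z\rangle-\Phi_i(\xi)\big),\qquad\psi_n(z)=\max_{\xi\in\Xi_n}\big(\langle\xi,z\rangle-\Phi_{i(n)}(\xi)\big).$$

These functions are $C_0$-Lipschitz. They are Gâteaux differentiable, as the maximizers are unique. By (i), the subgradients of $\varphi_a$ on the unit ball have norm at most $C_0$. Hence, for $\|z\|\le1$,

$$\varphi_{a_i}(z)\le\bar\psi_i(z)\le\varphi_{a_i}(z)+\varepsilon_i,\qquad\psi_n(z)\le\varphi_{u_n}(P_{n-1}z)+2\varepsilon_{i(n)}.\tag{16}$$

Moreover, $\psi_n\le\bar\psi_{i(n)}$. For fixed $z$ and $i$, equality holds for all large $n$ with $i(n)=i$.

Let $(r_j)$ enumerate the rationals of $[0,1]$, and put $g(a)=\sum_j2^{-j}|a^1-r_j|$, where $a^1$ is the first coordinate of $a$. On $\Omega$ we have $0<g\le1$, and $g$ is non-differentiable on a dense set. There is a compact convex $H\subset\mathbb R^m$ with $g(a)=\max_{\zeta\in H}\langle\zeta,(a,1)\rangle$.

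Choose pairwise distinct numbers $\beta_n^\pm\in(0,\varepsilon_{i(n)}]$ tending to zero. With $(e_n)$ the unit vectors of $\ell_p$, let $D_n^\pm$ consist of the points

$$\Big(\big(2u_n,\ C_1-|u_n|^2-\tau\Phi_{i(n)}(\xi)\big)+\tau\beta_n^\pm\zeta,\ \ \tau(\xi\pm e_n)\Big),\qquad\xi\in\Xi_n,\ \zeta\in H.$$

Here $C_1$ is so large that the functionals $((a,1),z)$ with $a\in\Omega$ and $\|z\|\le1$ are at least $1$ on all these sets. Let $D$ be the closed symmetric convex hull of their union. It is bounded.

Fix an affine $z$ as in (ii). The maximum of $((a,1),z(a))$ on $D_n^\pm$ is $C_1+|a|^2+h_n^\pm(a)$, where

$$h_n^\pm(a)=-|a-u_n|^2+\tau\big(\psi_n(z(a))\pm z_n(a)+\beta_n^\pm g(a)\big).$$

These functions are equi-Lipschitz on $\Omega$; let $h$ be their supremum. No two of them agree on a non-empty open set, since their difference is a differentiable function plus a non-zero multiple of $g$.

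We claim that, for each $i$,

$$h(a_i)>\tau\varphi_{a_i}(z(a_i))\quad\text{and}\quad h(a_i)>\limsup_nh_n^\pm(a_i).\tag{17}$$

Put $\alpha_j=-|a_i-a_j|^2+\tau\bar\psi_j(z(a_i))$. Taking a large $n$ with $i(n)=j$ and the appropriate sign, we see that $h(a_i)>\alpha_j$ for every $j$. By (16) and (i),

$$\limsup_j\alpha_j\le\tau\varphi_{a_i}(z(a_i))\le\alpha_i.$$

Thus $\sup_j\alpha_j<h(a_i)$. As $h_n^\pm(a_i)\le\alpha_{i(n)}+o(1)$, the claim follows.

By (17), all but finitely many $h_n^\pm$ stay uniformly below $h$ near $a_i$. So there are points arbitrarily close to $a_i$ at which a single $h_n^\pm$ exceeds the supremum of all the others.

Now let $a\in A$ satisfy (3) and $\varepsilon_i\le C_0|a-a_i|^2$ for all $i$. Such points fill a set of measure at least $|A|/4$. By (16), (i) and (3), for every $n$,

$$h_n^\pm(a)\le\tau\varphi_a(z(a))-(1-5C_0\tau)|a-u_n|^2<\tau\varphi_a(z(a))\le h(a).\tag{18}$$

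The last inequality follows from (17) by continuity. Choose $b_j\to a$ such that at $b_j$ a single function $h_{n_j}^\pm$ exceeds the supremum of the others. By (18), $n_j\to\infty$. Every maximizer of $((b_j,1),z(b_j))$ on $D$ lies in the closed convex hull of the corresponding set $D_{n_j}^\pm$. Hence

$$\text{the }n_j\text{-th coordinate of its }\ell_p\text{-component has modulus at least }\tau/2.\tag{19}$$

We pass to $X$. By Troyanski's theorem, we may assume that its norm is locally uniformly rotund; let $B_0$ be its unit ball. Each non-zero functional then has a unique maximizer on $B_0$, which depends continuously on it.

By the assumption and the Bessaga–Pełczyński selection principle, $X$ contains a seminormalized basic sequence $(y_n)$ with $\|\sum\xi_ny_n\|\le\|\xi\|_p$. Split it into infinitely many subsequences, and let $S_r:\ell_p\to X$ send the unit vectors onto the $r$-th one. Let $(\iota_r)$ be dense in $\mathcal L(\mathbb R^m,X)$. Choose $\lambda_r>0$ with $\sum\lambda_r(1+\|\iota_r\|)<\infty$, and put

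$$B=B_0+\sum_r\lambda_r\{\iota_r\zeta+S_r\xi:\ (\zeta,\xi)\in D\}.$$

This set is convex, symmetric and weakly compact, and it contains $B_0$. So it is the unit ball of an equivalent norm.

Let $E\subset X^*$ have dimension $m$. The mapping $\iota\mapsto\iota^*|_E$ is onto $\mathcal L(E,\mathbb R^m)$. Hence, for some $r$, the operator $\iota_r^*|_E$ is invertible and $f(b):=(\iota_r^*|_E)^{-1}(b,1)$ is bounded by $1$ on $B_0$ for all $b\in\Omega$. Apply the preceding discussion to $z=S_r^*\circ f$, and put $f_j=f(b_j)$.

Let $x_j$ maximize $f_j$ on $B$. Each summand in a representation of $x_j$ then maximizes $f_j$ on its own set. The summand from $B_0$ and the sum of the terms containing the operators $\iota$ stay in fixed compact sets. The remainder lies in the closed span of $(y_n)$. By (19), it has a coefficient of modulus at least $\lambda_r\tau/2$ at an index tending to infinity with $j$. So the remainders have no convergent subsequence, and (2) follows.

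To prove (a), let $T$ be compact of rank at least $m$, and take $E$ in the range of $T^*$. Choose maximizers $x_j$ of $f_j$. Along a subsequence, $x_j\to x\in B$ weakly, and so $Tx_j\to Tx$. Relative openness at $x$ would give $x_j'\in B$ with $Tx_j'=Tx_j$ and $x_j'\to x$. These points are again maximizers, contrary to (2).

To prove (b), let $\pi$ be a continuous metric selection onto $Y$, where $m\le\operatorname{codim}Y<\infty$. Let $F$ be a complement of $Y$. The set

$$\{x-\pi(x):\ x\in F,\ \operatorname{dist}(x,Y)=1\}$$

is a compact subset of $B$ containing a maximizer of every functional in $Y^\perp$. This contradicts (2). □

For the classical spaces, the two theorems leave no intermediate case between a generic good operator and none.

**Corollary 1** *Let $m\ge2$ and $1<r<\infty$. Let either $X=\ell_r$ and $r_0=r$, or $X=L_r[0,1]$ and $r_0=\max\{r,2\}$. The following assertions are equivalent.*

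(i) *$r_0<(m+1)/(m-1)$.*

(ii) *For every non-empty closed bounded convex $K\subset X$, the operators relatively open on $K$ are residual in $\mathcal L(X,\mathbb R^m)$.*

(iii) *For every equivalent norm, some operator of rank $m$ is relatively open on the unit ball.*

(iv) *For every equivalent norm, some closed subspace of codimension $m$ has a continuous metric selection.*

*Proof* It is standard that $\bar\varrho(t)=O(t^{r_0/(r_0-1)})$ in both cases. Thus (i) allows us to apply Theorem 1, which gives (ii) and (iii). Take a surjective $T$ satisfying (1) for the given unit ball $K$. The inverse of $T|_K$ over $\operatorname{bd}T(K)$ is single-valued and continuous. If $s$ is its positively homogeneous extension, then $x\mapsto x-s(Tx)$ is a continuous metric selection onto $\ker T$. This gives (iv).

If (i) fails, then $X$ contains $\ell_{r_0}$, and the inclusion of $\ell_p$ in $\ell_{r_0}$ is not compact. By Theorem 2, each of (ii)–(iv) fails. □

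Matoušek and Matoušková [12] renormed $\ell_2$ so that the points of Fréchet differentiability form an Aronszajn null set. Our construction gives smallness in every subspace of one fixed dimension, which is three for $\ell_2$.

**Corollary 2** *Under the assumptions of Theorem 2, the dual of the norm constructed there is Fréchet differentiable at almost no point of any $m$-dimensional subspace $E\subset X^*$.*

*Proof* The points of $E$ at which this norm on $X^*$ is Fréchet differentiable form a Borel cone. Suppose that it has positive measure. By Lebesgue's density theorem, there is an isomorphism $V:\mathbb R^m\to E$, of arbitrarily small norm, such that $V(a,1)$ lies in the cone for a set of $a\in\Omega$ of measure greater than $1-|A|/4$. This persists under small changes of $V$, so we may take $V=(\iota_r^*|_E)^{-1}$.

The proof of Theorem 2 gives a set of $a$ of measure at least $|A|/4$ for which some $f_j\to V(a,1)$ satisfy (2). By Šmulyan's lemma, Fréchet differentiability at $V(a,1)$ would force the maximizers of $f_j$ to converge. This is a contradiction. □

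Two questions are left open. For a general reflexive space, the assumptions of Theorems 1 and 2 need not be complementary, so we do not have a characterization of all such spaces. Also, the ball $B$ contains segments, which came from $H$ and served to break ties between the functions $h_n^\pm$. We do not know whether Theorem 2 holds with a strictly convex norm.
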